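# Reachability and Schedulability Are PSPACE-Complete for Bounded Open Singular Hybrid Automata with Two Variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Singular hybrid automata are finite automata with real variables that change at mode-dependent constant rates. Their basic verification problems are undecidable. Krishna, Mathur, and Trivedi obtained a decidable class, the weak singular hybrid automata, by requiring bounded open invariants and by forbidding guards, resets, and changes of invariant along cycles. We show that with two variables all three can be allowed on cycles, provided that the guards on cycles use strict inequalities. We call such automata, still with bounded open invariants, *open*.

The reachability relation of an open automaton with two variables is semilinear, and a formula for it can be computed in polynomial space. For this class, reachability and non-Zeno schedulability are PSPACE-complete, and LTL model-checking is decidable. It follows that reachability by runs that tolerate small timing errors is PSPACE-complete for all two-variable singular hybrid automata with bounded invariants, whatever their guards.

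Semilinearity fails with a third variable, with equality guards on cycles, or with unbounded invariants. For open automata with four variables, reachability, schedulability, and LTL model-checking are undecidable. We do not settle decidability for three variables.

## 1 Introduction

A hybrid automaton [1] couples a finite control graph with real variables, which evolve continuously in the modes and are tested and reset on the transitions. In a *singular hybrid automaton* (SHA), every variable has a constant rate in each mode. Reachability is decidable for SHA with one variable and undecidable with three [4, 15, 18]. Two bounded variables already suffice to simulate one-dimensional piecewise affine maps [5], for which no reachability algorithm is known.

Krishna, Mathur, and Trivedi [18] introduced *weak* SHA (WSHA) and proved that reachability and schedulability are NP-complete for them. Each strongly connected component of a WSHA is a constant-rate multi-mode system [2]: its modes share one bounded open invariant, and its transitions have no guards or resets. Their motivating example is a robot in the plane that moves through overlapping open polygons, each with its own motion primitives.

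Weakness means that this robot visits the polygons in a fixed order. It cannot patrol a ring of corridors, or return to a region that it has left. In this paper we remove weakness for two variables and keep only boundedness and openness. An SHA is *open* if its invariants are bounded open polytopes and the guards on its cycles are conjunctions of strict linear inequalities. The control graph, rates, and resets are arbitrary, and invariants may overlap. Every WSHA is open.

To see why openness helps, consider the cycle

$$
m_1 \xrightarrow{\;x=0,\;\; x:=0\;} m_2 \xrightarrow{\;y=0,\;\; y:=0\;} m_1
$$

with rates $(-1,1)$ in $m_1$ and $(\tfrac12,-1)$ in $m_2$. Each round halves $x$, so from $(1,0)$ we obtain the infinite discrete set of values $2^{-n}$. With the guards $|x|<\varepsilon$ and $|y|<\varepsilon$ instead, each round produces an interval, and these intervals eventually merge.

Two difficulties stand between this example and an algorithm. The slack of an open guard tends to zero near its corners. Moreover, the endpoints of the intervals still follow exact affine dynamics, so forward iteration need not terminate. We overcome both and obtain the results in Table 1.

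| | 2 variables | 3 variables | ≥ 4 variables |
|---|---|---|---|
| Reachability relation | **semilinear, computable in polynomial space** | **not always semilinear** | **not always semilinear** |
| Reachability | **PSPACE-complete** | not settled | **undecidable** |
| Schedulability | **PSPACE-complete** | not settled | **undecidable** |
| LTL model-checking | **in EXPSPACE; in PSPACE for a fixed formula** | not settled | **undecidable** |

*Table 1. Results for open SHA (bounded open invariants, strict guards on cycles).*

The main tool is a theorem about the real line: the transitive closure of a bounded open semilinear relation on $\mathbb R$ is semilinear. We then cut the runs of an open automaton into short weak pieces, each of which defines such a relation.

**Related work.** The classical decidability results in the plane concern piecewise-constant derivative systems [4] and polygonal differential inclusions [6]. They need disjoint regions and continuous trajectories, because they rest on the Jordan curve theorem. Initialized SHA [15] must reset a variable whenever its rate changes. The reach-avoid algorithm of [17] handles open non-convex safety sets, but with the same modes available everywhere. We need none of these restrictions. Our description of the whole reachability relation is an analogue of the theorem of Comon and Jurski for timed automata [10].

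Gupta, Henzinger, and Jagadeesan [14] proposed a semantics that disregards isolated trajectories. Henzinger and Raskin [16] showed that it does not restore decidability for rectangular automata in general. Corollary 2 shows that for bounded SHA with two variables, tolerance to timing errors does give decidability. Another line of work [3, 8, 13] decides reachability on instances whose answer is stable under perturbation of the system. We make no such assumption. For example, the target may be a single point on the boundary of the reachable set.

Several of our techniques have precedents.

- Summarizing a strongly connected component by a linear program comes from [2, 18].
- Monotone maps between edges are accelerated to their fixed points in [6].
- Repeated squaring of piecewise linear functions is used for parallel linear programming in [19].
- Reachable sets of continuous one-counter automata are finite unions of intervals [9]. The updates in that model are additive, whereas ours also multiply.

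Section 2 fixes notation. Section 3 proves the positive results, and Section 4 shows their limits. Two longer proofs are given in full in the appendix.

## 2 Preliminaries

A subset of $\mathbb R^d$ is *semilinear* if it is defined by a Boolean combination of linear inequalities with integer coefficients. Such a formula has *height* $H$ if its coefficients, including the constant terms, have absolute value at most $H$. A *polyhedral constraint* is a conjunction of linear equations and inequalities. It is *strict* if it contains only strict inequalities; in particular, $\top$ is strict.

For binary relations, $P(x)=\{y:(x,y)\in P\}$, and $P;Q$ denotes $P$ followed by $Q$. We write $P^+$ and $P^*$ for the transitive and the reflexive-transitive closure. Numbers are written in binary, and logarithms have base 2.

### 2.1 Singular Hybrid Automata

**Definition 1 (Singular Hybrid Automata).** An SHA is a tuple $\mathcal A=(M,M_0,X,\Delta,I,F)$, where

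- $M$ is a finite set of modes, $M_0\subseteq M$ is the set of initial modes, and $X$ is a finite set of variables;
- $\Delta$ is a finite set of transitions $(m,G,Y,m')$, with a polyhedral guard $G$ and a reset set $Y\subseteq X$;
- $I(m)$ is a polyhedral invariant and $F(m)\in\mathbb Q^X$ is a rate vector, for each mode $m$.

A *configuration* is a pair $(m,p)$ with $p\in I(m)$. There are two kinds of steps between configurations. A *flow step* with delay $t\ge0$ leads from $(m,p)$ to $(m,p+tF(m))$. A *discrete step* along $(m,G,Y,m')$ leads from $(m,p)$ with $p\in G$ to $(m',p[Y:=0])$. By conjoining constraints, we assume that every guard implies the source invariant and, after the reset, the target invariant.

A *run* is a sequence of steps. We write $c\to^*c'$ if a finite run leads from $c$ to $c'$. This is the *reachability relation*, and we view it as one subset of $\mathbb R^{2|X|}$ for each pair of modes. An *infinite run* has infinitely many discrete steps. It is *non-Zeno* if its delays have infinite sum.

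### 2.2 Reachability, Schedulability, and Model-Checking

The following problems concern runs that start in an initial mode at a given rational valuation.

- **Reachability.** Does some run reach a given mode with a valuation satisfying a given polyhedral constraint?
- **Schedulability.** Is there a non-Zeno infinite run?
- **LTL model-checking.** Given a labelling of the modes and an LTL formula, does the label sequence of every non-Zeno infinite run satisfy the formula?

### 2.3 Computing with Semilinear Sets

Space bounds count work space only, so polynomial space may produce a formula of exponential size. We use four standard facts.

**(F1)** Fix a first-order formula over $(\mathbb R,+,<)$ with predicates for semilinear sets. Given these sets, its quantifiers can be eliminated in polylogarithmic space, with output of polynomial size. This follows from the method of [12], which replaces a quantifier by quadratically many substitutions.

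**(F2)** Sentences over the ordered field of reals with a fixed number of variables and a fixed degree are decidable in polylogarithmic parallel time [21], and hence in polylogarithmic space.

**(F3)** Take a polyhedral constraint of size $n$ in any number of variables. Its projection to a fixed number of variables has a formula of height and size $2^{\mathrm{poly}(n)}$, computable in space $\mathrm{poly}(n)$. Indeed, by Motzkin's transposition theorem [22], it suffices to list the nonnegative combinations of minimal support that cancel the eliminated variables.

**(F4)** A chain of $k$ computations, each using space $S$ on data of size $2^{O(S)}$, runs in space $O(kS)$ if intermediate results are recomputed on demand.

## 3 Open Singular Hybrid Automata

We first study open relations on the line. We then define open SHA, reduce their reachability relation to the line, and derive the verification results.

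### 3.1 Open Relations on the Line

**Theorem 1.** *Let $H\ge2$ be an integer. Let $R\subseteq(0,H)^2$ be an open set, given by a formula of height $H$ and size at most $H$. Then $R^*$ is semilinear, and a formula for it can be computed in space polylogarithmic in $H$.*

The proof uses two lemmas. Let $\Gamma\subseteq(0,H)$ be a finite set of rationals. Call a relation $B\subseteq(0,H)^2$ *anchored in* $\Gamma$ if every $B(x)$ is open and each of its connected components contains a point of $\Gamma$.

**Lemma 1.** *If $B$ is semilinear and anchored in $\Gamma$, then $B^+$ is semilinear. It can be computed in space polylogarithmic in the size of the input $(B,\Gamma,H)$.*

*Proof.* A *side* of $\Gamma$ is a pair $v=(g,\sigma)$ with $g\in\Gamma$ and $\sigma=\pm1$. For $a\in[0,H]$ let $S_v(a)=\{g+\sigma s:0\le s<a\}$. With $\sup\emptyset=0$, put

$$
\varphi_v(x)=\max\{a:S_v(a)\subseteq B(x)\},\qquad f_{vw}(a)=\sup\{\varphi_w(x):x\in S_v(a)\}.
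$$

Since $B$ is anchored,

$$
B(x)=\bigcup_v S_v(\varphi_v(x)),\qquad B(S_v(a))=\bigcup_w S_w(f_{vw}(a)). \tag{1}
$$

The functions $f_{vw}:[0,H]\to[0,H]$ are semilinear, nondecreasing, and left-continuous. For a sequence of sides $\pi=v_0\cdots v_k$, let $f_\pi$ be their composition along $\pi$; it is the identity if $k=0$. By (1), $B^*(S_v(a))$ is the union of the sets $S_{v_k}(f_\pi(a))$ over all $\pi$ that start at $v$.

Let $n$ be the least power of two that is at least the number of sides. Let $h_{vw}$ be the maximum of $f_\pi$ over the sequences from $v$ to $w$ with at most $n$ steps. Then $h_{vv}(a)\ge a$. By left-continuity, the iterates of $h_{vv}$ at $a$ converge to the least fixed point $\hat h_v(a)\ge a$. The function $\hat h_v$ is semilinear and nondecreasing.

Let $Z_v$ be the finite set of left endpoints of the components of the fixed-point set of $h_{vv}$. If $h_{vv}(a)>a$, then $\hat h_v(a)\in Z_v$. Write $(v,a)\Rightarrow(w,z)$ if $z\in Z_w$ and $z\le\hat h_w(h_{vw}(a))$. We claim that

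$$
B^*(S_v(a))=\bigcup_{(v,a)\Rightarrow^*(u,z)}\ \bigcup_w S_w(h_{uw}(z)). \tag{2}
$$

If $(v,a)\Rightarrow(w,z)$, then $S_w(z)\subseteq\bigcup_k S_w(h_{ww}^k(h_{vw}(a)))\subseteq B^*(S_v(a))$. This proves the inclusion from right to left.

Conversely, let $y\in B^*(S_v(a))$. Choose $(u,z)$ with $(v,a)\Rightarrow^*(u,z)$ and a sequence $\pi=v_0\cdots v_k$ from $u$ such that $y\in S_{v_k}(f_\pi(z))$ and $k$ is minimal. Suppose that $k>n$. Then $v_i=v_j=w$ for some $i<j\le n$. Let $a_i$ and $a_j$ be the values obtained from $z$ after $i$ and $j$ steps.

- If $a_j\le a_i$, we can delete the steps between $i$ and $j$, by monotonicity.
- If $a_j>a_i$, then $h_{ww}(a_i)\ge a_j>a_i$. So $z'=\hat h_w(a_i)$ lies in $Z_w$, and $z'\ge a_j$. As $a_i\le h_{uw}(z)$, we have $(u,z)\Rightarrow(w,z')$. We can therefore use $(w,z')$ and $v_j\cdots v_k$.

Both cases contradict minimality. Hence $k\le n$, which proves (2).

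All targets of $\Rightarrow$ lie in one finite set. So (1) and (2) express $B^+$ from the functions $\varphi_v$ and $h_{vw}$ by finite unions, fixed first-order formulas, and reachability in a finite graph.

It remains to compute the $h_{vw}$. Start with the sequences of at most one step, and apply $h_{vw}\leftarrow\max_u h_{uw}\circ h_{vu}$ for $\log n$ rounds, storing each function as a list of affine pieces. The composition of two nondecreasing functions with at most $b$ breakpoints has at most $3b$ breakpoints, because the preimage of a point is an interval. Taking a maximum of $n$ functions multiplies the number of pieces by $O(n^2)$. Each round multiplies bit lengths by a constant. All data therefore have quasi-polynomial size, and (F1) and (F4) give the space bound. ∎

The second lemma will handle the corners of $R$. Consider a directed multigraph with $n$ nodes in which every edge carries an open subinterval of $[-H,H]$ of length at least $H^{-2}$. A *weighted walk* is a walk together with a number from the interval at each step. Let $\Lambda_{uv}$ be the set of sums of weighted walks from $u$ to $v$, where the empty walk has sum 0. Put $W=nH^3+1$ and $N=W+n^2$.

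**Lemma 2.**
*(a) Every $\lambda\in\Lambda_{uv}$ is the sum of a weighted walk from $u$ to $v$ whose partial sums are at most $\max(0,\lambda)+3NH$.*

*(b) Suppose that the endpoints of the edge intervals are logarithms of given rationals. Then $\{2^\lambda:\lambda\in\Lambda_{uv}\}$ is semilinear, and it can be computed in space polylogarithmic in $H$ and the size of the graph.*

*Proof.* Take a weighted walk with sum $\lambda$. If it has at most $N$ steps, then (a) is clear.

Otherwise, split its first $n^2$ steps into $n$ blocks of $n$ steps. One block enters no node for the first time, and this block contains a closed subwalk. Deleting that subwalk does not change the set of visited nodes. By repeating this, we obtain a walk $\omega$ whose length is between $W$ and $N$. Let $\lambda_0$ be its sum. If $\lambda>\lambda_0$, then some deleted closed walk has a sum $\gamma\in(0,nH]$, and it is based at a node of $\omega$.

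Now consider any weighted walk $\omega$ of length between $W$ and $N$ with sum $\lambda_0$, and any such closed walk based on it. The sums of all weightings of $\omega$ form an open interval that contains $\lambda_0$ and has length at least $W/H^2>\gamma$. So for every $\lambda'\ge\lambda_0$ there is an integer $k\ge0$ such that $\lambda'-k\gamma$ lies in this interval. Reweighting $\omega$ and inserting $k$ copies of the closed walk gives the sum $\lambda'$. Since $k\gamma\le\lambda'+NH$, all partial sums are at most $NH+k\gamma+nH\le\lambda'+3NH$.

The case $\lambda<\lambda_0$ is symmetric, with partial sums at most $2NH$. The case $\lambda=\lambda_0$ is immediate. This proves (a).

Let $\Lambda^k_{uv}$ be the set of sums of walks with exactly $k$ steps. Let $D_w$ consist of $[0,\infty)$ if $w$ has a closed weighted walk of at most $n$ steps with positive sum, together with $(-\infty,0]$ if it has one with negative sum. The argument above shows that

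$$
\Lambda_{uv}=\bigcup_{k\le N}\Lambda^k_{uv}\ \cup\ \bigcup_{w}\ \bigcup_{W\le i+j\le N}\bigl(\Lambda^i_{uw}+\Lambda^j_{wv}+D_w\bigr).
$$

For $k\ge1$, the set $\Lambda^k_{uv}$ is a union of intervals of length at least $k/H^2$ inside $[-kH,kH]$. It thus has at most $2H^3$ components, and their endpoints are logarithms of products of $k$ given rationals. All these sets can be computed in $O(\log N)$ rounds by splitting $k$ into halves. Now (b) follows from (F4). ∎

*Proof of Theorem 1.* Let $K$ be the set of rationals in $[0,H]$ with denominator at most $2H^2$, and let $d(x)\le1$ be the distance from $x\in[0,H]$ to $K$. If two lines of height $H$ cross, the coordinates of the crossing have denominators at most $2H^2$. So each coordinate lies in $K$ or outside $[0,H]$.

**Step 1: sections are long away from $K$.** Let $(x,y)\in R$, and let $J$ be the component of $R(x)$ that contains $y$. We show that

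$$
|J|\ge H^{-3}\max(d(x),d(y)),\qquad\text{and}\qquad |J|\ge \tfrac14H^{-6}\ \text{ if }x\in K. \tag{3}
$$

As $R$ is open and bounded, $J$ has two distinct endpoints. They lie on two non-vertical lines of height $H$. If the lines are parallel, then $|J|\ge H^{-2}$.

Otherwise the lines cross at a point $(x^*,y^*)$ with $x^*\neq x$. Their slopes differ by at least $H^{-2}$ and have absolute value at most $H$. Hence $|J|\ge H^{-2}|x-x^*|$ and $|y-y^*|\le H|x-x^*|$. Finally, $|x-x^*|\ge d(x)$ and $|y-y^*|\ge d(y)$, and $|x-x^*|\ge\frac14H^{-4}$ if $x\in K$. This gives (3).

**Step 2: near $K\times K$ the relation is a cone.** Put $\theta=\frac1{16}H^{-5}$. For a side $u=(c,\sigma)$ of $K$, write $u(s)=c+\sigma s$. An affine form of height $H$ that does not vanish at a point of $K\times K$ has absolute value at least $\frac14H^{-4}$ there. So it keeps its sign when both coordinates move by less than $\theta$.

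Consequently, for sides $u,v$ and $0<s,t<\theta$, membership of $(u(s),v(t))$ in $R$ depends only on $t/s$. The admissible ratios form a union of open intervals whose endpoints are $0$, $\infty$, or fractions $a/b$ with $1\le a,b\le H$.

Form a graph on the sides of $K$ with an edge for each of these intervals. We remove the endpoints $0$ and $\infty$ as follows.

- Split $(0,\infty)$ into $(0,2)$ and $(\frac12,\infty)$.
- Replace $(\alpha,\infty)$ by an edge $(\alpha,2\alpha)$ to a new node, a loop $(1,2)$ at that node, and an exit edge $(1,2)$.
- Replace $(0,\beta)$ in the same way, using $(\beta/2,\beta)$ and $(\frac12,1)$.

The possible products between sides are unchanged. Distinct fractions $a/b$ differ by a factor of at least $1+H^{-2}$. So after taking logarithms we have a graph as in Lemma 2, with $N$ polynomial in $H$.

Put $\theta'=2^{-3NH}\theta$, and call $x$ *deep* if $0<d(x)<\theta'$. Let $C\subseteq(0,H)^2$ consist of the identity and the pairs

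$$
(u(s),v(t))\quad\text{with}\quad 0<s,t<\theta',\quad \log(t/s)\in\Lambda_{uv}.
$$

By Lemma 2(b), $C$ is semilinear. It relates the endpoints of every $R$-path whose points are all deep. Also $C\subseteq R^*$, because by Lemma 2(a) the intermediate distances can be kept at most $2^{3NH}\max(s,t)<\theta$.

**Step 3: all other steps are anchored.** Let $\Gamma$ consist of the points of $(0,H)$ of the form

$$
c\pm\frac{k\,2^{-j}}{4H^3},\qquad c\in K,\quad 0\le k\le4H^3,\quad 0\le j\le\log(1/\theta'),
$$

with integers $j$ and $k$. Its size is polynomial in $H$. Let $A(x)$ be the union of the components of $R(x)$ that meet $\Gamma$.

We claim that $(x,y)\in R$ belongs to $A$ unless both $x$ and $y$ are deep. This is clear if $y\in K$. Otherwise, (3) gives $|J|\ge H^{-3}r$ for $r=\max(\theta',d(y))$. Choose $j$ with $2^{-j-1}<r\le2^{-j}$. Then $y$ is within $2^{-j}$ of some $c\in K$, and $J$ is longer than the spacing of the grid for $c$ and $j$. So $J$ meets $\Gamma$.

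It follows that $R^*=(C;A)^*;C$. The relation $C;A$ is semilinear and anchored in $\Gamma$. Lemma 1, together with (F1) and (F4), completes the proof. ∎

### 3.2 Syntax and Semantics

**Definition 2 (Open Singular Hybrid Automata).** An SHA is *open* if

- every invariant is bounded and strict, and
- every transition that lies on a cycle of the mode graph has a strict guard.

It is *fully open* if, in addition, all other guards are strict.

In a WSHA all guards on cycles are $\top$, so every WSHA is open. We write $\mathcal A^\circ$ for the fully open automaton obtained from an open automaton $\mathcal A$ by deleting the transitions that lie on no cycle.

**Theorem 2.** *The reachability relation of an open SHA with two variables is semilinear, and a formula for it can be computed in polynomial space.*

For the next three lemmas, fix a fully open SHA with two variables. We describe pieces of its runs in the way that [18] describes whole runs of a WSHA.

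A *phase* is a triple $(m,E,Q)$. Here $E$ is a set of reset-free transitions that forms a strongly connected graph containing $m$, and $Q$ is a set of modes of this graph. We allow $E=\emptyset$, with $m$ as the only mode. The *safety set* of the phase is the intersection of $I(m)$ and the guards in $E$. The phase leads from $(m,p)$ to $(m,q)$ if $p$ and $q$ lie in the safety set and

$$
q=p+\sum_{j\in Q}t_jF(j)\qquad\text{with all }t_j>0 .
$$

A *scheme* is a sequence of phases and transitions with matching modes. An *instance* of a scheme is a choice of delays, and of valuations before and after each item, that satisfies all the items. Its *duration* is the sum of the delays.

**Lemma 3 (after [2]).** *Every instance is realized by a run with the same endpoints, duration, and resets, which spends positive time in the same modes.*

*Proof.* For a phase, take a closed walk from $m$ through all its modes. Follow this walk $k$ times, spending time $t_j/k$ in mode $j\in Q$ in each round. The run stays within distance $O(1/k)$ of the segment $[p,q]$. For large $k$ it therefore stays in the safety set, which is open and convex. ∎

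Let $\mathcal L$ consist of the two axes and the boundary lines of all inequalities in guards and invariants. A *face* is a maximal set of points that have the same position (on, or on one side) with respect to every line of $\mathcal L$. A guard or invariant that meets a face contains it.

We split flow steps so that the relative interior of each lies in one face. A configuration of a run is a *break* if

- it follows a resetting transition, or
- it is an endpoint of a flow step with nonzero displacement that meets some line of $\mathcal L$ only in this endpoint.

Every break lies on a line of $\mathcal L$. A *hop* is an instance of a scheme with at most $2|M|+1$ items, of which only the last may reset a variable.

**Lemma 4.** *A finite part of a run with no break in its interior has the same endpoints and duration as some hop. All valuations of this hop occur in the part.*

*Proof.* Only the last step can reset. An endpoint of a flow step that is outside the face of the step's interior is a break. Hence all interior configurations lie in one face, which is contained in every guard and invariant used between them.

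Let $m$ be the mode of the first interior configuration. The steps up to the last interior configuration with mode $m$ form a phase. Take the next transition, if there is one, and repeat. This gives at most $|M|$ phases and $|M|-1$ transitions. The first and last steps of the part add two more items. ∎

In an instance of a scheme, the final valuation has the form $Pp+Dt$. Here $p$ is the initial valuation, $t$ is the vector of delays, $P$ sets to zero the variables that are reset somewhere in the scheme, and $D$ is linear. Let $V$ be the range of $D$.

Call the scheme *loose* if $V=\mathbb R^2$, or if it ends with a resetting transition and $V\ne\{0\}$. In the second case $V$ is an axis, and the final valuation always lies on it. In both cases, $(p,t)\mapsto(p,Pp+Dt)$ is a linear map onto $\mathbb R^2\times V$, and the pairs $(p,t)$ that give instances form an open set. Therefore:

> **(O)** For a loose scheme and lines $\ell,\ell'\in\mathcal L$ with $\ell'\subseteq V$, the pairs in $\ell\times\ell'$ joined by an instance form an open subset of $\ell\times\ell'$.

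Put $n_0=|\mathcal L||M|+2$ and $N_0=(3|M|+1)n_0$. Call a scheme *short* if it has at most $N_0(2|M|+1)$ items.

**Lemma 5.** *If $c\to^*c'$, then $c$ and $c'$ are joined by a sequence of instances of short schemes that meet on lines of $\mathcal L$. All these schemes, except possibly the first and the last, are loose.*

*Proof.* By Lemma 4, some sequence of hops leads from $c$ to $c'$ with all intermediate endpoints on lines of $\mathcal L$. Choose one with the fewest hops. Then no configuration occurs twice as an endpoint.

Any $n_0$ consecutive reset-free hops spend positive time in two modes with linearly independent rates. Otherwise, Lemma 3 realizes them by a reset-free run that stays on one line. The breaks of that run lie where this line crosses a line of $\mathcal L$, so there are at most $|\mathcal L||M|$ different ones. Cutting at the breaks and deleting repetitions gives fewer than $n_0$ hops, a contradiction.

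We show that any $N_0$ consecutive hops have a nonempty prefix whose concatenated scheme is loose. Suppose not, and let $p$ be their initial valuation. A prefix that ends with a reset has $V=\{0\}$, so it ends at $Pp$ for one of three possible maps $P$. Hence at most $3|M|$ of the hops reset. Each reset-free stretch has fewer than $n_0$ hops, since otherwise some prefix has $V=\mathbb R^2$. So there are at most $3|M|+(3|M|+1)(n_0-1)<N_0$ hops, a contradiction.

Now set the first hop aside, and remove loose prefixes of at most $N_0$ hops until fewer than $N_0$ hops remain. ∎

*Proof of Theorem 2.* First let the automaton be fully open. For $\ell\in\mathcal L$ and $p\in\ell\cap I(m)$, encode $(m,\ell,p)$ by a real number. Take the first coordinate of $p$, or the second if $\ell$ is vertical, and add an integer offset that depends on $(m,\ell)$. As the invariants are bounded, offsets of polynomial bit length make the codes positive and make the ranges for different pairs $(m,\ell)$ disjoint.

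Let $R$ be the union of the encoded sets in (O), over all short loose schemes and all admissible $\ell,\ell'$. Then $R$ is bounded and open. There are exponentially many short schemes, and each is described by a polyhedral constraint of polynomial size. By (F3), $R$ satisfies the hypothesis of Theorem 1 with $H=2^{\mathrm{poly}(|\mathcal A|)}$. So $R^*$ is computable in polynomial space.

By Lemmas 3 and 5, $c\to^*c'$ holds if and only if either a short scheme leads from $c$ to $c'$, or there is a pair $(u,u')\in R^*$ such that short schemes lead from $c$ to the configuration coded by $u$ and from the configuration coded by $u'$ to $c'$. The claim follows from (F1), (F3), and (F4).

Now let $\mathcal A$ be open. A run takes fewer than $|M|$ transitions outside $\mathcal A^\circ$. So we add these transitions to the reachability relation of $\mathcal A^\circ$ and square the result $\lceil\log(2|M|)\rceil$ times. By (F1), each squaring raises the size to a constant power. The size therefore remains $2^{\mathrm{poly}(|\mathcal A|)}$, and (F4) applies. ∎

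### 3.3 Reachability, Schedulability, and LTL

Theorem 2 says nothing about elapsed time, and adding a clock would take us to three variables. Non-Zeno runs therefore need a separate argument.

Fix an open SHA $\mathcal A$ with two variables and a set of accepting modes. Let $\rho\ge1$ bound the absolute values of all rates. We define two relations using the runs of $\mathcal A^\circ$.

- $\mathrm{Acc}(c,c')$ holds if some run from $c$ to $c'$ takes a transition into an accepting mode.
- $\mathrm{Slow}_\delta(c,c')$ holds if there are $c_1,c_2$ with $c\to^*c_1$ and $c_2\to^*c'$ such that $c_1$ is joined to $c_2$ in one of two ways: by a hop of duration at least $\delta$, or by a run that changes some variable by at least $\rho\delta$ without resetting it.

If $\mathrm{Slow}_\delta(c,c')$ holds, then some run from $c$ to $c'$ lasts at least $\delta$. Both relations are semilinear, the second jointly in $(c,c',\delta)$, and both are computable in polynomial space. This follows from (F1), (F3), and Theorem 2, applied also to the automata without the transitions that reset a given variable.

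**Lemma 6.** *The automaton $\mathcal A$ has a non-Zeno run that enters accepting modes infinitely often if and only if the following holds. There are a mode $m$ and vectors $a,d\in\mathbb R^2$ such that, with $c(\varepsilon)=(m,a+\varepsilon d)$, the configuration $c(1)$ is reachable in $\mathcal A$ and every $\varepsilon\in(0,1]$ satisfies:*

**(A)** *$\mathrm{Acc}(c(\varepsilon),c(\varepsilon'))$ holds for some $\varepsilon'\in(0,1]$.*

**(B)** *There are $\delta>0$ and $\varepsilon_0\in[0,\varepsilon)$ such that for every $\varepsilon_1\in(\varepsilon_0,\varepsilon]$ there is $\varepsilon_2\in(\varepsilon_0,\varepsilon]$ with $\mathrm{Slow}_\delta(c(\varepsilon_1),c(\varepsilon_2))$.*

The proof is in Appendix A.1.

**Theorem 3.** *Reachability and schedulability are PSPACE-complete for open SHA with two variables. The lower bounds hold already for fully open automata.*

*Proof.* Reachability is in PSPACE by Theorem 2 and (F1). For each mode $m$, the condition of Lemma 6 is a sentence over the real field. It has a fixed number of variables, degree two, and exponential size. By (F2) and (F4), it can be decided in polynomial space. Schedulability is the case in which all modes are accepting. Hardness is proved in Appendix A.2 by a reduction from subset-sum games. ∎

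**Corollary 1.** *LTL model-checking for open SHA with two variables is in EXPSPACE, and in PSPACE for every fixed formula.*

*Proof.* Take the product with a Büchi automaton for the negated formula [23], whose size is exponential in the formula. Cycles of the product project to closed walks of the SHA, so the product is open. Decide the condition of Lemma 6 as above. ∎

Our last positive result allows arbitrary guards. Write a run as $(t_1,a_1)\cdots(t_k,a_k)$, with delays $t_i$ and transitions $a_i$. It reaches the target *robustly* if all delay vectors in some neighbourhood of $(t_1,\dots,t_k)$ in $\mathbb R^k$, with the same transitions, give runs that reach the target. This notion is in the spirit of the tubes of [14, 16].

**Corollary 2.** *Robust reachability is PSPACE-complete for SHA with two variables and bounded invariants.*

*Proof.* Check the initial configuration and the empty run directly. Since guards imply invariants and invariants are convex, we may then replace all invariants by one large open box. We move the target constraint into the guards of copies of the last transitions, which lead to a new target mode.

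For fixed transitions, the valuation at which $a_i$ is taken is an affine function of the delays. Let $A_i$ be its range over all real delays. We obtain $A_{i+1}$ from $A_i$ by applying the reset of $a_i$ and adding all multiples of the next rate.

Consider the four points obtained from the initial valuation by setting a subset of its coordinates to zero. By induction, each $A_i$ is one of these points, a line through one of them parallel to a rate or an axis, or the whole plane. So there are polynomially many possibilities, and we can store $A_i$ in the mode.

Now replace each linear constraint in the guard of $a_i$. If its linear form is constant on $A_i$, use its truth value there. Otherwise, make an inequality strict and replace an equation by false. The new guard holds exactly when the old one holds for all nearby delays.

The resulting automaton is fully open, and its runs to the target with positive delays are the robust runs. By strictness, every run can be perturbed to have positive delays. So Theorem 3 gives the upper bound. The lower bound follows from Appendix A.2, where the automaton is fully open and the target is a mode. ∎

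## 4 Undecidable and Non-Semilinear Variants

The next theorem is in the spirit of Henzinger and Raskin [16]. The automaton guesses a precision and keeps a sound bound on its own error.

**Theorem 4.** *Reachability, schedulability, and LTL model-checking are undecidable for fully open SHA with four variables, even if all invariants equal $(-2,2)^4$.*

*Proof.* We reduce from the halting problem for two-counter machines [20] that decrement only positive counters. The variables are $x_1,x_2,e,z$, with initial values $1,1,0,0$. Rates that we do not mention are zero. In the initial mode $e$ has rate 1, and this mode is left under the guard $0<e<\frac14$.

Each instruction has a mode in which all rates are zero. With $c_1,c_2$ the counter values, we maintain in these modes

$$
z=0,\qquad |x_i-2^{-c_i}|<e<\tfrac14\quad(i=1,2). \tag{4}
$$

By (4), the guards $x_i>\frac34$ and $x_i<\frac34$ distinguish $c_i=0$ from $c_i>0$. An increment ($\lambda=\frac12$) or decrement ($\lambda=2$) of $c_i$ passes through the four modes below. A zero test is followed by modes 3 and 4 only.

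| Mode | Rates | Exit guard | Reset |
|---|---|---|---|
| 1 | $\dot x_i=-1,\ \dot z=1$ | $-e<x_i<e$ | $x_i$ |
| 2 | $\dot z=-1,\ \dot x_i=\lambda$ | $-e<z<e$ | $z$ |
| 3 | $\dot e=-1,\ \dot z=1$ | $e<0$ | $e$ |
| 4 | $\dot z=-1,\ \dot e=6$ | $z<0\wedge e<\frac14$ | $z$ |

Modes 1 and 2 replace $x_i$ by a value within $2\lambda e$ of $\lambda x_i$. The new error is therefore less than $3\lambda e\le6e$. Modes 3 and 4 replace $e$ by a value greater than $6e$. So (4) is preserved, and the halting mode is reachable only if the machine halts.

Conversely, suppose that the machine halts after $n$ steps. Start with $e<7^{-n}/4$. Leave mode 1 at $x_i=0$ and mode 2 at $z=0$, and let $e$ grow by a factor less than 7 in each step. This run reaches the halting mode.

Since $e$ grows geometrically and stays below $\frac14$, every run that avoids the halting mode is finite. After adding a self-loop at that mode, the automaton is schedulable if and only if the machine halts. Finally, an automaton is schedulable if and only if it violates the LTL formula *false*. ∎

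The same gadgets show that each hypothesis of Theorem 2 is needed.

**Proposition 1.** *The reachable set can fail to be semilinear for*

*(a) fully open SHA with three variables;*

*(b) SHA with two variables, bounded open invariants, and equality guards;*

*(c) SHA with two variables, strict guards, and invariants $\top$.*

*Proof.* In each case we repeat a loop and allow an exit to a mode with rate zero after each round. The values of $x_1$ in that mode will form a set with infinitely many components.

(a) Omit $x_2$, repeat the increment of $c_1$, and exit under the guard $10e<x_1$. The values include every $2^{-n}$ with $n\ge1$. By (4), they lie in the disjoint intervals $(2^{-n}/1.1,\,2^{-n}/0.9)$.

(b) Use only $x_1,z$ and modes 1 and 2, with $\lambda=\frac12$ and the guards $x_1=0$ and $z=0$. The values are the numbers $2^{-n}$.

(c) Use only $x_1,z$ and modes 1 and 2, with $\lambda=2$, the constant $\frac14$ in place of $e$, and initial value $x_1=10$. The values after $n$ rounds include $10\cdot2^n$ and lie in $(9\cdot2^n,11\cdot2^n)$. ∎

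## 5 Conclusion

For two variables, bounded open invariants and strict guards on cycles suffice for decidability, with no restriction on the control structure. The reachability relation is semilinear, and reachability has the same complexity as for timed automata with two clocks [11]. With four variables the problems are undecidable. We leave two questions unanswered: decidability for open SHA with three variables, and the exact complexity of LTL model-checking with two variables, which lies between PSPACE and EXPSPACE.

## A Omitted Proofs

### A.1 Proof of Lemma 6

Suppose that the condition holds. From $c(\varepsilon)$, apply (B) $\lceil1/\delta\rceil$ times and then (A) once. This takes at least one time unit, enters an accepting mode, and ends in some $c(\varepsilon')$. Repeating it from $c(1)$ gives the required run.

For the converse, call a sequence $c_0,c_1,\dots$ of reachable configurations *uniform* if, for some rational $\delta>0$, every pair $(c_i,c_{i+1})$ lies in $T=\mathrm{Acc}\cap\mathrm{Slow}_\delta$.

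**Step 1: a uniform sequence implies the condition.** This step is a bounded case of the description of infinite cliques in [7].

As $T$ is transitive, we may pass to subsequences. By boundedness, assume that $c_i=(m,a+u_i)$ with $u_i\to0$. Write each affine form in the formula for $T$, evaluated at $(a+u,a+u')$, as $\kappa+\phi(u)+\psi(u')$ with $\phi$ and $\psi$ linear. We may assume that the sign of $\psi(u_i)$ does not depend on $i$, and that $|\phi(u_0)|<|\kappa|$ whenever $\kappa\ne0$.

For large $j$, the form at $(u_0,u_j)$ has the sign of the first nonzero number among $\kappa,\phi(u_0),\psi(u_0)$, and it is zero if there is none. For every $\varepsilon\in(0,1]$ and all sufficiently small $\varepsilon'>0$, it has the same sign at $(\varepsilon u_0,\varepsilon'u_0)$. So with $d=u_0$ we have $(c(\varepsilon),c(\varepsilon'))\in T$. This gives (A), and (B) with $\varepsilon_0=0$.

From now on, assume that there is no uniform sequence. Let $r$ be a non-Zeno run that enters accepting modes infinitely often. We discard finite prefixes of $r$ freely. In particular, we assume that every transition of $r$ occurs infinitely often, so that $r$ is a run of $\mathcal A^\circ$.

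**Step 2: the run converges.** For every variable $z$ and every $\delta>0$, only finitely many disjoint parts of $r$ change $z$ by at least $\rho\delta$ without resetting it. Otherwise we could cut $r$ into a uniform sequence. Hence $z$ converges, and its limit is 0 if $r$ resets it.

Let $p$ be the limit valuation. Choose an open disc $U$ around $p$ that meets only those lines of $\mathcal L$ that pass through $p$, and assume that $r$ stays in $U$. Take $p$ as the origin. The resets of $r$ fix $p$, so they remain linear. Inside $U$, all guards and invariants agree with cones. Thus scaling a part of $r$ by a factor in $(0,1]$ gives a run.

The run $r$ has infinitely many breaks. Otherwise, Lemma 4 would turn arbitrarily long parts into hops, giving a uniform sequence. Only finitely many breaks are at $p$. Otherwise, some configuration would repeat with an accepting transition and a positive delay in between, and the constant sequence would be uniform. So we may assume that every break lies on one of finitely many open rays from $p$.

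**Step 3: a finite graph of cones.** A *node* is a mode together with such a ray. By Lemma 4, each part of $r$ between consecutive breaks gives a hop. Its *type* consists of its scheme and its source and target nodes. We may assume that every type that occurs does so infinitely often. The types then form the edges of a finite strongly connected graph.

For a type $e$, consider the constraints on the valuations and delays of an instance, including the requirement that its endpoints lie on the two open rays. Omit the guard and invariant inequalities whose boundary misses $p$; they hold throughout $U$. The remaining constraints define a nonempty, relatively open polyhedral cone $C_e$.

An element of $C_e$ whose valuations lie in $U$ is a hop. Moreover, $C_e+\overline{C_e}\subseteq C_e$, and the closure $\overline{C_e}$ is finitely generated. Let $s$ and $s'$ be the initial and final distances from $p$, and let $\tau$ be the duration. These are nonnegative linear functions on $\overline{C_e}$.

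**Step 4: no cycle moves outwards.** Suppose that along some closed walk at a node $\nu$ we can choose elements of the cones whose ratios $s'/s$ have product $\lambda>1$. By scaling and concatenating them, we get a run from $\nu$ to $\nu$ that multiplies the distance by $\lambda$, from every sufficiently small distance.

The run $r$ has a part from $\nu$ to $\nu$ that starts at such a small distance $s_*$, ends closer to $p$, and contains an accepting transition and a positive delay. Starting at distance $s_*$, use a scaled copy of this part whenever the distance exceeds $s_*/\lambda$, and use the outward run otherwise. The distance never exceeds $s_*$. The part is used infinitely often, always with a scale factor in $(1/\lambda,1]$. This gives a uniform sequence, a contradiction.

Hence $\beta_e=\sup_{C_e}s'/s$ is finite, and the product of the $\beta_e$ around any cycle is at most 1. Multiply the distances at each node by the largest product of the $\beta_e$ along a walk that starts there, including the empty walk. After this rescaling, $s'\le s$ holds on every cone.

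Call $e$ *tight* if the supremum of $s'/s$ now equals 1. This supremum is attained by a generator of $\overline{C_e}$. So for tight $e$, the cone $\overline{C_e}$ contains a vector with $s=s'=1$.

**Step 5: a tight cycle takes positive time.** Suppose that some $\overline{C_e}$ has a generator with $s=0$ and $\tau>0$. Then also $s'=0$. Adding a fixed small multiple of it to all late hops of type $e$ gives hops with the same endpoints and with durations bounded away from zero. This gives a uniform sequence. So there is no such generator, and $\tau=O(s)$ on every cone.

Since $r$ is non-Zeno, the hops of some type $e$ have infinite total duration. This has two consequences.

- Some generator of $\overline{C_e}$ has $s=s'>0$ and $\tau>0$. Otherwise $\tau=O(s-s')$ on $C_e$. As distances never increase along $r$, the total duration would then be finite.
- The type $e$ lies on a cycle of tight types. Otherwise a type that is not tight occurs between any two occurrences of $e$. Then $s$ decreases geometrically along these occurrences, and $\tau=O(s)$ again gives a finite total.

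Let $e=e_1,\dots,e_k$ be this cycle, and let $\nu$ be the source node of $e$. Choose $w_i\in\overline{C_{e_i}}$ with $s=s'=1$ and $\tau(w_1)>0$, and choose any $z_i\in C_{e_i}$. For $0<\eta\le1$, the vectors $w_i+\eta z_i$ lie in $C_{e_i}$ and form a bounded family. Their ratios $s'/s$ are at most 1 and tend to 1 as $\eta\to0$.

By scaling and concatenating these vectors, we obtain constants $s_1,\gamma>0$ with the following property. From $\nu$ at any distance $s\le s_1$, there are runs back to $\nu$ that begin with a hop of duration at least $\gamma s$. Their final distances are at most $s$ and can be arbitrarily close to $s$.

Let $c(1)=(m,p+d)$ be a visit of $r$ to $\nu$ at a distance $s_0\le s_1$, and let $a=p$. Then (B) holds with $\varepsilon_0=\varepsilon/2$ and $\delta=\gamma s_0\varepsilon/2$. For (A), scale by $\varepsilon$ a part of $r$ that leads from this visit, through an accepting transition, to a later visit to $\nu$. ∎

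### A.2 Proof of Theorem 3: Hardness

A subset-sum game is given by a target $T\in\mathbb N$ and a list

$$
\forall\{A_1,B_1\}\,\exists\{E_1,F_1\}\cdots\forall\{A_n,B_n\}\,\exists\{E_n,F_n\}
$$

of natural numbers. Two players choose numbers in this order, and the existential player wins if their sum is $T$. Deciding the winner is PSPACE-complete [11].

As in [11], we pack several counters into the digits of one. Our simulation is inexact, so we also need *every* execution to have at most exponential length.

**A program with one counter.** Record round $j$ by a digit $d_j\in\{0,1,2,3\}$, where $d_j\le1$ means that $A_j$ was chosen. Let $w_j(d_j)$ be the sum of the two numbers chosen in that round. Let $\Sigma$ be the sum of all numbers in the list, and put $b=8(T+\Sigma+2)$. The counter $x$ has the signed base-$b$ digits

$$
d_n,\ s_n,\ \dots,\ d_1,\ s_1,\ s_0
$$

in positions $2n+1,\dots,1$. Initially they are all zero.

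Suppose that all digits have absolute value at most $b/4$ and that those above position $k$ are zero. The lower digits contribute at most $b^k/3$ in absolute value. So the strict guard $|x-vb^k|<b^k/2$ tests whether digit $k$ equals $v$, and it remains correct if $x$ has an error less than 1. To *erase* a digit, we guess its value, test it, and subtract it.

The program executes Start, then any number of moves, and then Finish.

- **Start.** Add $T$ to $s_0$. For each $j$, choose $d_j\le1$ and subtract $w_j(d_j)$ from $s_0$.
- **Move $i$**, for $1\le i\le n$.
  1. For $j=n,\dots,i+1$, erase a digit $d_j\ge2$, add its weight to $s_i$, and test $s_j=0$.
  2. Erase a digit $d_i\le1$ and add its weight to $s_i$.
  3. Choose new digits $d_i\ge2$ and $d_j\le1$ for $j>i$, and subtract their weights from $s_i$.
- **Finish.** For $j=n,\dots,1$, erase a digit $d_j\ge2$ and test $s_j=0$. Then test $s_0=0$ and accept.

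Between moves, for $j\ge1$ we have $|s_j|\le\Sigma$, and $s_j=0$ whenever $d_j\le1$. So all digits stay within $b/4$, even during a move that fails. Each completed move increments the binary number formed by the universal choices, with round $n$ least significant. Hence every execution has at most $L=2^n\,\mathrm{poly}(n)$ instructions.

Move $i$ leaves the rounds before $i$ unchanged. It stores in $s_i$ the difference between the sums of the old play and the new play. In an accepting execution, this difference is tested for zero before $s_i$ is used again.

An accepting execution therefore lists one play with sum $T$ for each sequence of universal choices. Plays with the same first $j$ universal choices agree on their first $j$ rounds. Such a list is exactly a winning strategy for the existential player, and every winning strategy gives an accepting execution.

**The automaton.** We use the variables $x$ and $y$, with a sufficiently large open box as the invariant of every mode. A test is a mode with rate $(0,0)$ and the strict guard above. Adding an integer $k$ is a mode with rate $(k,1)$, which is left under the guard $|y-1|<\eta$ while resetting $y$.

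Choose $\eta=1/(L\,k_{\max})$, where $k_{\max}\ge1$ bounds all $|k|$. This number has polynomial bit length. During the first $L$ instructions, $x$ differs from the true counter value by less than 1. So all tests are correct, and the runs of the automaton follow exactly the executions of the program.

The automaton is fully open and has polynomial size. Its accepting mode is reachable if and only if the existential player wins. Give that mode rate $(0,0)$ and a self-loop. All runs that avoid it are finite, so the automaton is schedulable under the same condition. ∎
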